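# Transversality Properties: Dimension and Topological Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The codimensions of transversal manifolds in $\mathbb R^d$ add up to at most $d$, and their intersection survives small continuous perturbations. We determine what remains of these two facts for closed sets in $\mathbb R^d$, $d\ge2$, that are transversal in the sense of variational analysis with a gauge $\varphi$. We use the maximum norm and treat all gauges with $\kappa:=\liminf_{t\downarrow0}\varphi(t)/t>1$. If $\kappa$ is finite, as in the linear case, the Hausdorff codimensions still add up to at most $d$. The topological ones need not: for $d\ge3$, as many as $d-1$ compact sets of topological dimension one can be transversal. If $\kappa$ is infinite, as in the Hölder case of any order less than one, any finite number of sets of Hausdorff dimension one can be transversal. In both cases we find all possible lists of local topological dimensions. Transversality of a pair guarantees stability under continuous perturbations exactly when $d=2$ and $\kappa$ is finite.

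**Keywords:** transversality, Hölder transversality, topological dimension, Hausdorff dimension, stability, extremal principle

## 1 Introduction

Transversality of closed sets is a basic qualification condition of variational analysis [6, 8, 11]. It is also a standard hypothesis in the convergence theory of projection methods [3]. Its Hölder version was studied by Kruger and Thao [9]. Cuong and Kruger [2] placed the linear and Hölder properties in one framework, governed by a gauge $\varphi$, and gave metric characterizations and slope sufficient conditions.

That theory explains how to recognize transversality. This paper asks what the property implies about the sets. Transversal smooth manifolds $\Omega_1,\ldots,\Omega_n\subset\mathbb R^d$ obey the dimension count

$$\sum_{i=1}^n(d-\dim\Omega_i)\le d,\tag{1.1}$$

and no small continuous perturbation pulls them apart. The definition for closed sets tests only translations, so neither conclusion is automatic. We have not found either question treated for general closed sets.

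The answers depend on $\kappa=\liminf_{t\downarrow0}\varphi(t)/t$. We work with the maximum norm and assume that $d\ge2$ and $\kappa>1$.

When $\kappa$ is finite, (1.1) holds for Hausdorff dimension. For topological dimension it is replaced by a different law. At most $d$ of the sets can be nowhere dense near the common point. If exactly $d$ are, each of them contains a Lipschitz hypersurface. If their number is between $2$ and $d-1$, their dimensions can be any numbers in $\{1,\ldots,d-1\}$. In fact, for $d\ge3$, *any* $d-1$ compact sets with a common point become transversal there after a set of dimension at most one is added to each.

When $\kappa$ is infinite, both the count and the bound on the number of sets disappear, however slowly $\varphi(t)/t$ grows. The only remaining restriction concerns sets of topological dimension zero. Thus linear and nonlinear transversality allow different geometries. For pairs of sets, transversality guarantees stability under continuous perturbations only in the plane, and only when $\kappa$ is finite.

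The closest earlier work we know concerns open mappings that raise dimension, from Kolmogoroff's example [7] to Wilson's theorem [14]. Transversality of a pair is an openness property of $(\omega_1,\omega_2)\mapsto\omega_1-\omega_2$. Here, however, the mapping and its rate of openness are prescribed, and its domain must be a product of subsets of the target space. Our linear construction borrows the idea of rapidly turning perturbations from Nash [12]. The nonlinear one adapts the classical interleaving of scales that makes sums of small sets large; cf. [4, Chapter 7].

Throughout, $d\ge2$, $n\ge2$, the sets $\Omega_1,\ldots,\Omega_n\subset\mathbb R^d$ are closed, and $\bar x$ is a common point. We write $\|\cdot\|$ for the maximum norm. The open unit ball $\mathbb B$, the open balls $B_\delta(x)$ and the distance $\operatorname{dist}$ refer to this norm. The Euclidean norm is $|\cdot|$, and $\mathbb S$ is its unit sphere. Topological (covering) and Hausdorff dimensions are denoted by $\dim$ and $\dim_H$, and

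$$\dim_{\bar x}\Omega:=\min_{r>0}\dim\big(\Omega\cap\operatorname{cl}B_r(\bar x)\big).$$

A vector $\nu$ is a *proximal normal* to $\Omega$ at $\omega\in\Omega$ if $\langle\nu,x-\omega\rangle\le C|x-\omega|^2$ for some $C$ and all $x\in\Omega$. Limits of proximal normals at points tending to $\omega$ form the limiting normal cone $N_\Omega(\omega)$.

We use three known results.

**Lemma 1.1.** *Let $\Omega$ be closed, $W$ be open and convex, and $a\in\Omega\cap\operatorname{cl}W$. If $W$ misses $\Omega$ near $a$, then there is a nonzero $\nu\in N_\Omega(a)$ with $\langle\nu,w-a\rangle\ge0$ for all $w\in W$.*

This is the extremal principle [11, Theorem 2.8] for $\Omega$ and $\operatorname{cl}W$. Indeed, for $w\in W$ and small $h>0$, the set $\operatorname{cl}W+h(w-a)$ misses $\Omega$ in a fixed neighbourhood of $a$.

**Lemma 1.2** ([5, Chapters III, IV, VI, VII]). *The following hold for subsets of $\mathbb R^d$.*

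(i) *If $Y$ is compact and the functions without zeros are dense in $C(Y,\mathbb C)$, then $\dim Y\le1$.*

(ii) *A countable union of compact sets of dimension at most $k$ has dimension at most $k$.*

(iii) *A closed set of dimension at most $d-2$ has dense complement and disconnects no open ball.*

(iv) *$\dim Y\le\dim_HY$.*

**Lemma 1.3** (Bárány [1]). *If $V_1,\ldots,V_{d+1}\subset\mathbb R^d$ and $0\in\operatorname{conv}V_i$ for all $i$, then $0\in\operatorname{conv}\{v_1,\ldots,v_{d+1}\}$ for some $v_i\in V_i$.*

Section 2 gives the definitions and main statements. Section 3 proves the necessary conditions, and Section 4 contains the constructions. Section 5 treats stability.

## 2 Definitions and Main Results

A *gauge* is a continuous strictly increasing function $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$ and $\varphi(t)\to\infty$ as $t\to\infty$. Put $\kappa(\varphi):=\liminf_{t\downarrow0}\varphi(t)/t$.

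**Definition 2.1** ([2]). The collection $\{\Omega_1,\ldots,\Omega_n\}$ is *$\varphi$-transversal* at $\bar x$ if there are $\delta_1,\delta_2>0$ with the following property. Whenever $\rho\in\,]0,\delta_1[$, $\omega_i\in\Omega_i\cap B_{\delta_2}(\bar x)$ and $\varphi(\max_i\|x_i\|)<\rho$, some $u\in\rho\mathbb B$ satisfies

$$\omega_i+x_i+u\in\Omega_i\quad(i=1,\ldots,n).$$

For $\varphi(t)=t/\alpha$, the collection is called *$\alpha$-transversal*. The Hölder gauges $t^q/\alpha$ with $0<q<1$ have $\kappa=\infty$. Subcollections inherit $\varphi$-transversality, and $\alpha$-transversality implies $\varphi$-transversality whenever $1/\alpha<\kappa(\varphi)$.

**Definition 2.2.** The pair $\{\Omega_1,\Omega_2\}$ is *topologically stable* at $\bar x$ if for every $r>0$ there is a $\delta>0$ such that

$$g_1(\Omega_1)\cap g_2(\Omega_2)\cap B_r(\bar x)\ne\emptyset$$

for all continuous $g_1,g_2:\mathbb R^d\to\mathbb R^d$ with $\sup_x\|g_i(x)-x\|<\delta$.

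**Theorem 2.1.** *Let $\kappa(\varphi)>1$ and $k_1,\ldots,k_n\in\{0,\ldots,d\}$. Let $m$ be the number of indices with $k_i<d$. Call the list $(k_i)$ realizable if some collection of closed sets in $\mathbb R^d$ is $\varphi$-transversal at a point $\bar x$ and has $\dim_{\bar x}\Omega_i=k_i$ for all $i$.*

(i) *If $\kappa(\varphi)<\infty$, the list is realizable if and only if one of the following holds:*

- (a) $m\le1$;
- (b) $m\le d-1$ *and* $\min_ik_i\ge1$;
- (c) $m=d$ *and* $\min_ik_i=d-1$.

(ii) *If $\kappa(\varphi)=\infty$, the list is realizable if and only if $m\le1$ or $\min_ik_i\ge1$.*

**Theorem 2.2.** (i) *If $\kappa(\varphi)<\infty$ and $\{\Omega_1,\ldots,\Omega_n\}$ is $\varphi$-transversal at $\bar x$, then*

$$\sum_{i=1}^n\big(d-\dim_H(\Omega_i\cap B_r(\bar x))\big)\le d\quad\text{for all }r>0.$$

(ii) *If $\kappa(\varphi)=\infty$, then for any $k_1,\ldots,k_n\in\{1,\ldots,d\}$ there are closed sets, $\varphi$-transversal at $0$, with $\dim_0\Omega_i=\dim_H\Omega_i=k_i$.*

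**Theorem 2.3.** *Let $\kappa(\varphi)>1$.*

(i) *If $d=2$ and $\kappa(\varphi)<\infty$, every pair that is $\varphi$-transversal at $\bar x$ is topologically stable there.*

(ii) *If $d\ge3$ or $\kappa(\varphi)=\infty$, there is a pair, $\varphi$-transversal at $0$, such that $g(\Omega_1)\cap\Omega_2=\emptyset$ for continuous mappings $g$ arbitrarily close to the identity in the uniform norm.*

**Remark 2.1.** A gauge with $\kappa(\varphi)<1$ can occur only when $\bar x$ is interior to all the sets [2, Proposition 2.3]. For the extreme value $\kappa(\varphi)=1$, our necessary conditions and Theorem 2.3(i) remain valid, but we make no existence claim. Changing the norm only rescales the gauge and does not affect whether $\kappa$ is finite.

## 3 Necessary Conditions

In this section the collection is $\varphi$-transversal at $\bar x$. The first restriction holds for every gauge.

**Proposition 3.1.** *If $\dim_{\bar x}\Omega_1=0$, then $\bar x\in\operatorname{int}\Omega_i$ for all $i\ne1$.*

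*Proof.* Suppose $\bar x\notin\operatorname{int}\Omega_2$. Choose $v$ with $\|v\|<\delta_2/2$ and $\bar x+v\notin\Omega_2$. There is a compact, relatively open subset $K$ of $\Omega_1$ with $\bar x\in K\subset B_{\delta_2/2}(\bar x)$ and $(K+v)\cap\Omega_2=\emptyset$.

Let $h$ be the largest number in $[0,1]$ for which $K+hv$ meets $\Omega_2$. Then $h<1$. Choose $\omega_1\in K$ with $\omega_2:=\omega_1+hv\in\Omega_2$. Apply Definition 2.1 to this pair with $x_1=0$ and $x_2=\eta v$, where $\rho$ and then $\eta>0$ are small. We obtain $\omega_1+u\in K$ and $\omega_1+u+(h+\eta)v\in\Omega_2$. This contradicts the choice of $h$. ∎

For the rest of the section, assume that $\kappa(\varphi)<\infty$.

### 3.1 Normals

The next inequality is well known for linear gauges [8].

**Lemma 3.1.** *There are $\gamma,\delta>0$ such that the closed cones $N_i:=\operatorname{cl}\bigcup_{\omega\in\Omega_i\cap B_\delta(\bar x)}N_{\Omega_i}(\omega)$ satisfy*

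$$\Big|\sum_i\nu_i\Big|\ge\gamma\sum_i|\nu_i|\quad\text{for all }\nu_i\in N_i.\tag{3.1}$$

*Proof.* Take $\delta:=\delta_2$. Choose $L$ and $r_k\downarrow0$ with $\varphi(r_k)<Lr_k$. Given proximal normals $\nu_i$ at points $\omega_i\in\Omega_i\cap B_\delta(\bar x)$, set $x_i:=r_k\nu_i/|\nu_i|$, or $x_i:=0$ if $\nu_i=0$. Transversality provides $u$ with $|u|\le L\sqrt d\,r_k$ and $\langle\nu_i,x_i+u\rangle\le O(r_k^2)$ for all $i$. Adding these inequalities, dividing by $r_k$ and letting $k\to\infty$ gives (3.1) with $\gamma=1/(L\sqrt d)$. The inequality passes to limits. ∎

We keep $\gamma$, $\delta$ and $N_i$ fixed. The following fact is a form of Rockafellar's criterion for epi-Lipschitzian sets [13].

**Lemma 3.2.** *Let $\omega\in\Omega_i$ be sufficiently close to $\bar x$, and $u\ne0$ be sufficiently small. If $\omega+u\notin\operatorname{int}\Omega_i$, then $\langle\nu,u\rangle\ge0$ for some $\nu\in N_i\cap\mathbb S$. Consequently, $\dim_{\bar x}\Omega_i<d$ implies $0\in\operatorname{conv}(N_i\cap\mathbb S)$.*

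*Proof.* Choose $u_k\to u$ with $\omega+u_k\notin\Omega_i$. The Euclidean distance from $\omega+hu_k$ to $\Omega_i$ is Lipschitz in $h$, vanishes at $0$ and is positive at $1$. So its derivative is positive at some $h\in\,]0,1[$. If $a\in\Omega_i$ is nearest to $p:=\omega+hu_k$, then $p-a\in N_i$ and $\langle p-a,u_k\rangle>0$. Normalize and pass to a limit.

If $\dim_{\bar x}\Omega_i<d$, this applies to $\omega=\bar x$ and every small $u\ne0$. Hence no hyperplane strictly separates $0$ from the compact set $N_i\cap\mathbb S$. ∎

### 3.2 Topological Dimension

**Lemma 3.3.** *Let $V_2,\ldots,V_d\subset\mathbb R^d$ be finite, with $0\in\operatorname{int}\operatorname{conv}V_i$. Suppose that every choice $v_i\in V_i$ $(i=2,\ldots,d)$ is linearly independent. Let $J$ be the union of the convex cones generated by these choices. Then the components of $\mathbb R^d\setminus J$ are convex.*

*Proof.* The components are polygonally connected. It therefore suffices to show that $[b,c]$ misses $J$ whenever $[a,b]\cup[a,c]$ does.

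Suppose not. After a small perturbation, $]b,c[$ crosses the relative interior of one of the cones transversally. This condition is open. So we may also assume that $a,b,c$ span a generic affine plane $\Pi$. Precisely, $\Pi$ misses the faces of the cones of dimension less than $d-2$, and its direction is complementary to the span of each face of dimension $d-2$.

Let $T:=\operatorname{conv}\{a,b,c\}$, and let $\ell$ be the affine function on $\Pi$ with $\ell(a)=1$ and $\ell(b)=\ell(c)=0$. Its maximum over $J\cap T$ is positive. It is attained at an extreme point $x$ of $\sigma\cap T$ for one of the cones $\sigma$. The point $x$ lies in the relative interior of $T$, so it cannot lie in the relative interior of $\sigma$. Thus it lies in the relative interior of a face $\tau$ obtained by omitting exactly one generator $v_j$.

Let $\pi$ be the projection onto the direction of $\Pi$ along $\operatorname{span}\tau$. For every $v\in V_j$ and all small $h>0$,

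$$x+h\pi(v)\in(\tau+hv)\cap T\subset J\cap T.$$

Since $0\in\operatorname{int}\operatorname{conv}V_j$, one of the directions $\pi(v)$ increases $\ell$. This is a contradiction. ∎

**Theorem 3.1.** *At most $d$ of the sets satisfy $\dim_{\bar x}\Omega_i<d$. If exactly $d$ do, each of them contains a piece of a Lipschitz hypersurface in every neighbourhood of $\bar x$.*

*Proof.* With $d+1$ such sets, Lemmas 3.2 and 1.3 would contradict (3.1). Suppose now that $\Omega_1,\ldots,\Omega_d$ are such sets. We find the hypersurface in $\Omega_1$.

By Lemma 3.2, we can choose finite sets $V_2,\ldots,V_d$ as in Lemma 3.3, with each point of $V_i$ within Euclidean distance $\gamma/2$ of $-N_i\cap\mathbb S$. Then (3.1) gives $N_1\cap J=\{0\}$.

Choose $\omega\in\Omega_1$ arbitrarily close to $\bar x$ with a unit proximal normal $\nu_0$. Let $G$ be the component of $\mathbb R^d\setminus J$ containing $\nu_0$. It is an open convex cone not containing $0$. The set $Y:=N_1\cap\mathbb S\cap G$ is compact, since the boundary of $G$ lies in $J$. A small compact neighbourhood of $Y$ in $G$ generates a closed pointed convex cone $G'\subset G\cup\{0\}$, and

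$$(N_1\cap G')\setminus\{0\}\subset\operatorname{int}G'.\tag{3.2}$$

The dual cone $K:=\{x\mid\langle\nu,x\rangle\ge0\text{ for all }\nu\in G'\}$ has an interior point $e$. Moreover, $\langle\nu_0,x\rangle\ge c|x|$ on $K$ for some $c>0$. By the proximal inequality, for small $r$ the set $\Omega':=\Omega_1\cap\operatorname{cl}B_r(\omega)$ meets $\omega+K$ only at $\omega$. Define Lipschitz functions

$$\mu(x):=\min_{\nu\in G'\cap\mathbb S}\frac{\langle\nu,x\rangle}{\langle\nu,e\rangle},\qquad\psi(y):=\max_{a\in\Omega'}\mu(a-\omega-y)\quad(y\in e^\perp).$$

For $y=0$ the only maximizer is $\omega$. So $\psi(0)=0$, and maximizers tend to $\omega$ as $y\to0$.

Fix a small $y$ and a maximizer $a$, and put $x:=\omega+y+\psi(y)e$. Then $a\in x+K$, and $x+\operatorname{int}K$ misses $\Omega_1$ near $a$. Lemma 1.1 gives a nonzero $\nu\in N_1$ with $\langle\nu,x+k-a\rangle\ge0$ for all $k\in K$. Hence $\nu\in G'$ and $\langle\nu,a-x\rangle\le0$. By (3.2), $\nu$ is strictly positive on $K\setminus\{0\}$, so $a=x$. Thus $\Omega_1$ contains $\omega+y+\psi(y)e$ for all small $y\in e^\perp$. ∎

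### 3.3 Hausdorff Dimension

The argument rests on the fact that (3.1) is unchanged when the sets are magnified by different factors. Its first step is the standard comparison of lower and Hausdorff dimensions; cf. [10].

*Proof of Theorem 2.2(i).* We may assume $2r\le\delta$. Fix $s_i>\dim_H(\Omega_i\cap B_r(\bar x))$ and an integer $M\ge2$. We claim that, for some $\omega_i\in\Omega_i\cap B_r(\bar x)$ and $R_i\in\,]0,r]$, the set $\Omega_i\cap B_{R_i}(\omega_i)$ is covered by fewer than $M^{s_i}$ balls of radius $5R_i/M$.

Otherwise every such set $\Omega_i\cap B_R(\omega)$ contains $\lceil M^{s_i}\rceil$ points at mutual distances at least $5R/M$. Start at $\bar x$ and repeat this with the radii $R^{(l)}:=rM^{-l}/4$, $l\ge0$. The descendants of a point of level $l$ stay within $2R^{(l)}$ of it. Descendants of distinct points of level $l$ are at least $R^{(l)}$ apart. The mass distribution principle [4, Chapter 4] now gives $\dim_H(\Omega_i\cap B_r(\bar x))\ge s_i$, a contradiction.

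Put $A_i:=(\Omega_i-\omega_i)/R_i$. Then $0\in A_i$, and the normals to $A_i$ at points of $\mathbb B$ belong to $N_i$. Given vectors $x_i$ with $|x_i|\le c$, minimize

$$\Big(\sum_i|x_i+u-a_i|^2\Big)^{1/2}+\frac\gamma2|u|\quad\text{over }u\in\mathbb R^d,\ a_i\in A_i.$$

The minimum is attained and is at most $c\sqrt n$. If $c$ is small, depending only on $n$ and $\gamma$, the minimizing points $a_i$ lie in $\mathbb B$. Then $\nu_i:=x_i+u-a_i\in N_i$. If some $\nu_i$ were nonzero, minimality in $u$ would give $|\sum\nu_i|\le(\gamma/2)(\sum|\nu_i|^2)^{1/2}$, contradicting (3.1). So $a_i=x_i+u$ for all $i$.

Consequently, the image of $\prod_i(A_i\cap\mathbb B)$ under $(a_i)\mapsto(a_i-a_n)_{i<n}$ contains a ball of $\mathbb R^{d(n-1)}$ independent of $M$. This image is covered by at most $M^{s_1+\cdots+s_n}$ balls of radius $10/M$. Comparing volumes and letting $M\to\infty$ gives $\sum s_i\ge d(n-1)$, as required. ∎

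## 4 Transversal Sets of Small Dimension

### 4.1 Linear Transversality

**Theorem 4.1.** *Let $d\ge3$, $2\le n\le d-1$ and $\alpha\in\,]0,1[$. For any compact sets $P_1,\ldots,P_n\subset\mathbb R^d$ with a common point, there are compact sets $\Omega_i\supset P_i$ with $\dim(\Omega_i\setminus P_i)\le1$ that are $\alpha$-transversal at every point of $\bigcap_iP_i$.*

We first describe a class of sets in which transversality is automatic. Write points of $\mathbb R^d$ as $(b,z)\in\mathbb R^{d-1}\times\mathbb R$, and let $t(b)$ be the last coordinate of $b$. For $\varepsilon\in\,]0,1[$, put

$$C_\varepsilon:=\{v\in\mathbb R^{d-1}\mid t(v)\le-\varepsilon\|v\|\},\qquad X:=\{(b,z)\mid t(b)\ge-1\}.$$

**Definition 4.1.** A nonempty compact set $A\subset X$ is *$\varepsilon$-admissible* if, for all $(b,z)\in A$ and $v\in C_\varepsilon$ with $t(b+v)\ge-1$,

$$(b+v,z')\in A\quad\text{for some }z'\text{ with }|z'-z|\le\varepsilon\|v\|.\tag{4.1}$$

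An $\varepsilon$-admissible set is $\varepsilon'$-admissible for every $\varepsilon'\in\,]\varepsilon,1[$.

**Lemma 4.1.** (i) *A Hausdorff limit of $\varepsilon$-admissible sets is $\varepsilon$-admissible.*

(ii) *In Definition 4.1, it suffices to check (4.1) at each point with $t(b)>-1$ for all sufficiently small $v\in C_\varepsilon$.*

*Proof.* (i) If $t(b+v)>-1$, apply (4.1) at approximating points and pass to a limit. The case $t(b+v)=-1$ follows by using $hv$ with $h\uparrow1$.

(ii) Fix $(b,z)$ and $v\ne0$ as in the definition. The numbers $h\in[0,1]$ for which (4.1) holds with $hv$ in place of $v$ form a closed set containing $0$. If its maximum were less than $1$, the local property at the point reached would give a larger element. ∎

By Lemma 1.2(i), we need to remove the zeros of a function $F:\mathbb R^d\to\mathbb C$ from an admissible set, and we may change both slightly. We shall first thicken the set and move the zeros away from its upper and lower faces in the $z$ direction. We then wind the zero set into a nearly horizontal helix and cut out a thin neighbourhood of it. The next lemma handles one face.

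**Lemma 4.2.** *Let $g:\mathbb R^{d-1}\to\mathbb R$ and $F:\mathbb R^d\to\mathbb C$ be Lipschitz, $\varepsilon\in\,]0,1[$, and $\eta,\lambda>0$. There are an upper semicontinuous $\sigma:\mathbb R^{d-1}\to[0,\eta]$ and a Lipschitz $\widetilde F$ with $|\widetilde F-F|\le\lambda$ such that:*

(i) *for every $b$, we have $\sigma(b+v)\ge\sigma(b)-\eta\|v\|$ for all sufficiently small $v\in C_\varepsilon$;*

(ii) *$|\widetilde F|\ge\lambda/4$ on the graph of $g+\sigma$.*

*The same holds with $g-\sigma$ in place of $g+\sigma$.*

*Proof.* Put $f(b):=F(b,g(b))$. Choose a Lipschitz $\chi:\mathbb R^{d-1}\to[0,1]$ that vanishes where $|f|\le\lambda/4$ and equals $1$ where $|f|\ge\lambda/2$. On $\{|f|>\lambda/8\}$, the local branches of $\arg f$ have a common local Lipschitz constant $\Lambda>0$. Set $M:=\Lambda/\varepsilon$. Where $f\ne0$, define $s(b)\in\,]0,1]$ by

$$2\pi s(b)\equiv Mt(b)-\arg f(b)\pmod{2\pi}.$$

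This function is upper semicontinuous. So is $\sigma:=\zeta\chi s$, extended by $0$ where $f=0$. Here $\zeta>0$ will be chosen small.

Suppose $\chi(b)>0$ and $v\in C_\varepsilon$ is small. The increment of $Mt-\arg f$ from $b$ to $b+v$ lies in $[-(M+\Lambda)\|v\|,0]$. Since $s(b)>0$, the function $s$ does not jump, and $s(b+v)\ge s(b)-(M+\Lambda)\|v\|$. This gives (i) and $\sigma\le\eta$ for all small $\zeta$. If $\chi(b)=0$, assertion (i) is trivial.

Define

$$\widetilde F(b,z):=F(b,z)+\lambda\exp\Big(\mathrm iMt(b)-2\pi\mathrm i\,\frac{z-g(b)}\zeta\Big).$$

For small $\zeta$, we have $|F(b,z)-f(b)|\le\lambda/4$ on the graph of $g+\sigma$. If $|f(b)|\ge\lambda/2$, the exponential on this graph equals $f(b)/|f(b)|$, so $|\widetilde F|\ge\lambda$. If $|f(b)|<\lambda/2$, then $|\widetilde F|\ge\lambda-\lambda/2-\lambda/4$. This proves (ii). The last assertion follows by the reflection $z\mapsto-z$. ∎

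**Proposition 4.1.** *Let $0<\varepsilon<\varepsilon'<1$ and $r>0$. Let $A$ be $\varepsilon$-admissible, $P\subset A$ be nonempty and compact, and $F:\mathbb R^d\to\mathbb C$ be Lipschitz. Then there are an $\varepsilon'$-admissible set $A'$ with $P\subset A'\subset A+r\mathbb B$ and a Lipschitz function $F'$ with $|F'-F|<r$ that has no zeros on $A'\setminus P$.*

*Proof.* *Step 1: thickening.* Fix $R\in\,]0,\min\{r,1\}[$. Put $\varepsilon_1:=(\varepsilon+\varepsilon')/2$, $\eta:=(\varepsilon'-\varepsilon)R/4$, and

$$D:=\{v\mid\|v\|\le R,\ t(v)+\varepsilon'\|v\|\le(\varepsilon'-\varepsilon)R\},$$

$$K:=\{(v,z)\mid v\in D,\ |z|\le\varepsilon_1(R-\|v\|)\}.$$

The segment $I:=\{0\}\times[-\varepsilon R-\eta,\varepsilon R+\eta]$ lies in $\operatorname{int}K$. By compactness, there are finitely many points $(b_j,z_j)\in A$ such that

$$A+I\subset O:=\bigcup_j\big((b_j,z_j)+\operatorname{int}K\big).$$

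*Step 2: clearing the faces.* Put $g_j^\pm(b):=z_j\pm\varepsilon_1(R-\|b-b_j\|)$. Apply Lemma 4.2, with $\varepsilon'$ and $\eta$, to these functions one after another. Each application perturbs the complex function obtained so far. Choose the numbers $\lambda$ with sum less than $r/2$, each small enough to keep all earlier lower bounds positive.

We obtain functions $G_j^\pm:=g_j^\pm\pm\sigma_j^\pm$, a Lipschitz $F_1$ with $|F_1-F|<r/2$, and $c>0$ such that

$$|F_1|\ge c\quad\text{on the graphs of all }G_j^\pm.\tag{4.2}$$

The sets

$$K_j:=\{(b,z)\mid b\in b_j+D,\ G_j^-(b)\le z\le G_j^+(b)\}$$

are compact, because the functions $\sigma_j^\pm$ are upper semicontinuous. Put $A_1:=X\cap\bigcup_jK_j$. Then $A\subset O\cap X\subset A_1\subset A+r\mathbb B$.

Let $x=(b,z)\in A_1$ with $t(b)>-1$. We claim that $A_1$ has the local property of Lemma 4.1(ii) at $x$, with the constant $\varepsilon'$. We also claim that, if $|F_1(x)|<c$, then

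$$(b+v,z')\in A_1\quad\text{for all small }v\in C_{\varepsilon'}\text{ and all }z'\text{ near }z.\tag{4.3}$$

Choose $j$ with $x\in K_j$. Suppose first that $\|b-b_j\|=R$. Then $b-b_j\in C_\varepsilon$ and $|z-z_j|\le\eta$. Admissibility of $A$ at $(b_j,z_j)$ gives $x\in A+I\subset O$, and both claims follow.

Suppose instead that $\|b-b_j\|<R$. For small $v\in C_{\varepsilon'}$ we have $b+v\in b_j+D$. Since $\varepsilon_1+\eta\le\varepsilon'$, we also have

$$G_j^+(b+v)\ge G_j^+(b)-\varepsilon'\|v\|,\qquad G_j^-(b+v)\le G_j^-(b)+\varepsilon'\|v\|.$$

The nonempty interval $[G_j^-(b+v),G_j^+(b+v)]$ is therefore within $\varepsilon'\|v\|$ of $z$. If $|F_1(x)|<c$, then $G_j^-(b)<z<G_j^+(b)$ by (4.2), and (4.3) follows.

*Step 3: removing the zeros.* Fix $\lambda\in\,]0,\min\{c,r\}/2[$. Define a Lipschitz function with values in $[0,1]$ by

$$w(x):=\min\{1,\operatorname{dist}(x,P)\}\cdot\max\Big\{0,\ 1-\frac2\lambda\big||F_1(x)|-\lambda\big|\Big\}.$$

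Let $\Lambda>0$ be a common local Lipschitz constant of $w$ and of the branches of $\arg F_1$ on $\{|F_1|>\lambda/4\}$. Put $M:=2\Lambda/\varepsilon'$. For $x=(b,z)$ with $F_1(x)\ne0$, let $\theta(x)\in[0,\pi]$ be the angle between $F_1(x)$ and $e^{\mathrm iMz}$. Set

$$U:=\{x\mid F_1(x)\ne0,\ \theta(x)<w(x)\},\qquad A':=A_1\setminus U,\qquad F'(x):=F_1(x)-\lambda e^{\mathrm iMz}.$$

The set $U$ is open and misses $P$. Every zero of $F'$ outside $P$ has $\theta=0<w$, so it lies in $U$.

It remains to check admissibility of $A'$, for which we use Lemma 4.1(ii). At points outside $\operatorname{cl}U$, the local property follows from Step 2. Let $x=(b,z)\in A'\cap\operatorname{cl}U$ with $t(b)>-1$. Then $\lambda/2\le|F_1(x)|\le3\lambda/2<c$, so (4.3) holds. Also $\theta(x)=w(x)\le1$. Hence, near $x$, we can write $\theta=|Mz-\arg F_1|$ with a suitable branch of the argument.

Choose $\varsigma\in\{-1,1\}$ with $\varsigma(Mz-\arg F_1(x))=\theta(x)$. For small $v\in C_{\varepsilon'}$, the point $x':=(b+v,z+\varsigma\varepsilon'\|v\|)$ belongs to $A_1$ by (4.3). Since $\|x'-x\|=\|v\|$,

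$$\theta(x')-w(x')\ge(M\varepsilon'-2\Lambda)\|v\|=0.$$

Thus $x'\in A'$, as required. ∎

**Proposition 4.2.** *For every $\varepsilon\in\,]0,1[$, every nonempty compact $P\subset X$ is contained in an $\varepsilon$-admissible set $A$ with $\dim(A\setminus P)\le1$.*

*Proof.* Choose $0<\varepsilon_0<\varepsilon_1<\cdots<\varepsilon$. For large $L$, the set

$$A_0:=\{(b,z)\in X\mid t(b)+\varepsilon_0\|b\|\le L,\ |z|\le L\}$$

contains $P$ and is $\varepsilon_0$-admissible. Let $Q:=A_0+\operatorname{cl}\mathbb B$. Choose Lipschitz functions $F_1,F_2,\ldots$ on $\mathbb R^d$ whose restrictions are dense in $C(Q,\mathbb C)$.

Start with $r_1:=1/2$. Apply Proposition 4.1 to $A_{j-1}$, $F_j$ and $r_j$ to obtain an $\varepsilon_j$-admissible set $A_j\supset P$ and a function $F_j'$. The compact set

$$\{x\in Q\mid F_j'(x)=0,\ \operatorname{dist}(x,P)\ge1/j\}$$

misses $A_j$. Choose $r_{j+1}\in\,]0,r_j/2]$ so that it also misses $A_j+2r_{j+1}\operatorname{cl}\mathbb B$. All later sets lie in this neighbourhood of $A_j$, and all lie in $Q$.

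A subsequence of $(A_j)$ has a Hausdorff limit $A\supset P$, which is $\varepsilon$-admissible by Lemma 4.1(i). For $j\ge l$, the function $F_j'$ has no zeros on

$$Y_l:=\{x\in A\mid\operatorname{dist}(x,P)\ge1/l\}.$$

Every tail of $(F_j)$ is dense, and $|F_j'-F_j|<r_j\to0$. By Tietze's theorem, the functions $F_j'$ with $j\ge l$ are therefore dense in $C(Y_l,\mathbb C)$. Lemma 1.2(i) gives $\dim Y_l\le1$, and Lemma 1.2(ii) completes the proof. ∎

*Proof of Theorem 4.1.* Denote the coordinates of $x$ by $x^1,\ldots,x^d$. After a translation, all $P_i$ lie in $\{x^d\ge0\}$. Choose $\varepsilon\in\,]0,1/4[$ with $(1-4\varepsilon)/(1+2\varepsilon)\ge\alpha$.

Apply Proposition 4.2 to $P_i$, taking $z:=x^i$ and letting $b$ consist of the other coordinates in their natural order. Call the resulting set $\Omega_i$. Since $i\le d-1$, we have $t=x^d$ for every $i$.

Suppose that points $p_i$ satisfy $\operatorname{dist}(p_i,\Omega_i)\le r$ and $p_i^d\ge2r-1$. Write $p_i=a_i+y_i$ with $a_i\in\Omega_i$ and $\|y_i\|\le r$. Define $u$ by

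$$u^i:=-y_i^i\quad(i\le n),\qquad u^d:=-(1+2\varepsilon)r,$$

with all other coordinates zero.

The $i$th coordinate of $y_i+u$ vanishes. Its last coordinate lies in $[-4r,-2\varepsilon r]$, and its other coordinates have absolute value at most $2r$. So its $b$-part belongs to $C_\varepsilon$ and has norm at most $4r$. Admissibility at $a_i$ gives

$$\operatorname{dist}(p_i+u,\Omega_i)\le4\varepsilon r\quad(i=1,\ldots,n).$$

Now let $\omega_i\in\Omega_i$ be close to a point of $\bigcap_iP_i$, and let $r:=\max_i\|x_i\|$ be small. Start with $p_i:=\omega_i+x_i$ and repeat this step with the bounds $(4\varepsilon)^kr$. All iterates stay in $\{x^d\ge-1/2\}$. The corrections add up to a vector $u$ with

$$\|u\|\le\frac{1+2\varepsilon}{1-4\varepsilon}\,r\le\frac r\alpha,\qquad\omega_i+x_i+u\in\Omega_i\quad(i=1,\ldots,n).$$

This is $\alpha$-transversality. ∎

**Remark 4.1.** Taking $P_1=P_2=\{0\}$ gives a transversal pair of one-dimensional compact sets in every $\mathbb R^d$, $d\ge3$. By [3], alternating projections between them converge linearly from all starting points near $0$. By Theorem 2.2(i), their Hausdorff dimensions add up to at least $d$.

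### 4.2 Nonlinear Transversality

*Proof of Theorem 2.2(ii).* Since $\kappa(\varphi)=\infty$, the function $\beta(\rho):=\varphi^{-1}(\rho)/\rho$ tends to $0$ as $\rho\downarrow0$. Put $\ell_1:=1/2$. Given $\ell_j$, set $w_j:=\ell_j^{\,j}$. Choose $\rho_j\in\,]0,1]$ such that

$$12\beta(\rho)\le w_j\quad\text{for all }\rho\in\,]0,\rho_j[,$$

and set $\ell_{j+1}:=w_j\rho_j/12$. Define

$$E_i:=\{(s,t)\in\mathbb R\times[-1,1]\mid\operatorname{dist}(s,\ell_j\mathbb Z)\le w_j(1-t)\text{ for all }j\equiv i\ (\mathrm{mod}\ n)\},$$

$$\Omega_i:=\{(y,t)\in\mathbb R^{d-1}\times[-1,1]\mid(y^l,t)\in E_i\text{ for }l=1,\ldots,d-k_i\}.$$

*Dimensions.* Put

$$Z_i:=\{s\mid\operatorname{dist}(s,\ell_j\mathbb Z)\le2w_j\text{ for all }j\equiv i\ (\mathrm{mod}\ n)\}.$$

This set is closed and nowhere dense, and

$$\{0\}^{d-k_i}\times\mathbb R^{k_i-1}\times[-1,1]\subset\Omega_i\subset Z_i^{d-k_i}\times\mathbb R^{k_i}.\tag{4.4}$$

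For $j\equiv i$, any fixed bounded part of the right-hand side is covered by $O(\ell_j^{-d}w_j^{-k_i})=O(w_j^{-k_i-d/j})$ cubes of side $w_j$. Hence $\dim_H\Omega_i\le k_i$. By (4.4) and Lemma 1.2(iv), $\dim_0\Omega_i=\dim_H\Omega_i=k_i$.

*Transversality.* Take $\delta_2:=1/2$, and choose $\delta_1\le1/2$ so that $\beta\le1/4$ on $]0,\delta_1[$. Let $\rho$, $\omega_i$ and $x_i$ be as in Definition 2.1, and write $\beta:=\beta(\rho)$. Then $\|x_i\|<\beta\rho$.

Set the last coordinate of the required vector equal to $-\rho/2$. Let $t_i$ be the last coordinate of $\omega_i$. The new last coordinate $t_i':=t_i+x_i^d-\rho/2$ satisfies

$$-1\le t_i'\le t_i-\rho/4<1/2.$$

The other coordinates can be treated separately. Given $(s_i,t_i)\in E_i$ and $|\xi_i|\le\beta\rho$, it suffices to find a real $u$ with $|u|<\rho$ and $(s_i+\xi_i+u,t_i')\in E_i$ for all $i$. (If $\Omega_i$ does not constrain the coordinate in question, take $s_i=\xi_i=0$.) The constraint with index $j\equiv i$ is satisfied if either

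$$|\xi_i+u|\le w_j\rho/4\tag{4.5}$$

or

$$\operatorname{dist}(s_i+\xi_i+u,\ell_j\mathbb Z)\le w_j/2.\tag{4.6}$$

Let $p$ be the first index with $w_p<12\beta$. Then $\rho\ge\rho_p$. For the index $i\equiv p$, put

$$I_p:=\{u\mid|\xi_i+u|\le w_p\rho/12\}.$$

Every $u\in I_p$ satisfies $|u|\le2\beta\rho<\rho$. It satisfies (4.5) for $j=p$, and also for $j<p$, since then $3\beta\rho\le w_j\rho/4$.

The length of $I_p$ is $w_p\rho/6\ge2\ell_{p+1}$. For $j>p$, the solutions of (4.6) form an $\ell_j$-periodic union of closed intervals of length $w_j$, and $2\ell_{j+1}\le w_j\le\ell_j$. We can therefore choose such intervals successively with $I_p\supset I_{p+1}\supset\cdots$. Their common point satisfies all the constraints. ∎

*Proof of Theorem 2.1.* By Proposition 3.1, $m\ge2$ implies $\min_ik_i\ge1$ for every gauge. When $\kappa(\varphi)<\infty$, Theorem 3.1 gives the remaining necessary conditions.

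For sufficiency, take $\bar x=0$, let $\Omega_i:=\mathbb R^d$ whenever $k_i=d$, and choose $\alpha<1$ with $1/\alpha<\kappa(\varphi)$. If $m=1$, use a subspace of the required dimension. In case (c), use the coordinate hyperplanes. These collections are $1$-transversal.

In case (b) with $m\ge2$, apply Theorem 4.1 to cubes $P_i$ of dimension $k_i$ centred at $0$. Lemma 1.2(ii) gives $\dim_0\Omega_i=k_i$. If $\kappa(\varphi)=\infty$ and $\min_ik_i\ge1$, use Theorem 2.2(ii). ∎

## 5 Transversality and Stability

### 5.1 Stability in the Plane

*Proof of Theorem 2.3(i).* Let $\bar x=0$. By (3.1), $\Sigma_1:=N_1\cap\mathbb S$ and $\Sigma_2:=-N_2\cap\mathbb S$ are disjoint compact subsets of the circle.

*Case 1: one of them misses a closed half-circle.* By symmetry, suppose $\langle\nu,e\rangle<0$ for some $e\ne0$ and all $\nu\in\Sigma_1$. Transversality gives arbitrarily small $h>0$ and $u$ with $u\in\Omega_1$ and $p:=u+he\in\Omega_2$. By Lemma 3.2, $\operatorname{cl}B_s(p)\subset\Omega_1$ for some $s>0$.

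If $g_1,g_2$ are within $s/2$ of the identity, then $x\mapsto x-g_1(x)+g_2(p)$ maps this ball into itself. By Brouwer's theorem, $g_2(p)\in g_1(\Omega_1)$. Since $p$ and $s$ can be arbitrarily small, the pair is stable.

*Case 2: both meet every closed half-circle.* Only finitely many components of $\mathbb S\setminus(\Sigma_1\cup\Sigma_2)$ have one endpoint in each set. Their midpoints divide the circle into closed arcs $I_1,\ldots,I_{2k}$, which we number cyclically so that the odd ones miss $\Sigma_1$ and the even ones miss $\Sigma_2$. Each arc is shorter than $\pi$.

Enlarge each $I_j$ slightly at both ends, keeping these properties, and let $K_j$ be the dual cone of the enlarged arc. Then $K_j$ has nonempty interior. For some $c>0$,

$$\langle v,x\rangle\ge c|x|\quad(v\in I_j,\ x\in K_j).\tag{5.1}$$

Fix a small $r>0$ and $\eta\in\,]0,r[$. For odd $j$, consider finite chains in $\Omega_1$ that start at $0$ and have steps in $\operatorname{int}K_j$ of Euclidean length less than $\eta$. Some chain reaches $\{|x|\ge r\}$.

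Indeed, suppose not. Fix $v\in I_j$, and let $a$ maximize $\langle v,\cdot\rangle$ over the closure of the set of endpoints. The enlarged arc misses $\Sigma_1$. So Lemma 1.1 gives $a'\in\Omega_1\cap(a+\operatorname{int}K_j)$ with $|a'-a|<\eta$. The conditions on a step are open, so $a'$ is itself an endpoint. This contradicts the choice of $a$.

Stopping at the first point with $|x|\ge r$, we obtain a polygonal path $p_j:[0,1]\to K_j$ within $\eta$ of $\Omega_1$ such that

$$p_j(0)=0,\qquad|p_j(1)|\ge r,\qquad|p_j|\le2r.$$

For even $j$, construct such a path with $-\Omega_2$ in place of $\Omega_1$.

Take unit squares $Q_j$ with coordinates $(s_j,s_{j+1})$ and glue them cyclically along their common axes. The result is a closed disc $\Delta$. Define continuous mappings $a,b:\Delta\to\mathbb R^2$ as follows. On $Q_j$, put $a:=p_l(s_l)$ for the odd index $l\in\{j,j+1\}$, and $b:=-p_l(s_l)$ for the even one.

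Let $v_j$ be the common endpoint of $I_j$ and $I_{j+1}$. By (5.1), $\langle v_j,a-b\rangle\ge cr$ on $\partial\Delta\cap Q_j$. At the boundary point shared by $Q_{j-1}$ and $Q_j$, we have $\langle v,a-b\rangle\ge cr$ for every $v\in I_j$.

Traverse $\partial\Delta$, holding $v=v_j$ on $Q_j$ and pausing at each shared point while $v$ sweeps the corresponding arc. Then $v$ turns once, and $\langle v,a-b\rangle\ge cr$ throughout. If $|g_i(x)-x|<cr/2$ for all $x$, then $\langle v,g_1(a)-g_2(b)\rangle>0$ throughout. So $g_1(a)-g_2(b)$ has nonzero winding number on $\partial\Delta$ and vanishes somewhere in $\Delta$.

Letting $\eta\downarrow0$, we obtain $\omega_i\in\Omega_i$ with $|\omega_i|\le2r$ and $g_1(\omega_1)=g_2(\omega_2)$. As $r$ can be arbitrarily small, the pair is stable. ∎

### 5.2 Instability

*Proof of Theorem 2.3(ii).* Let $d\ge3$. Theorem 4.1 with $P_1=P_2=\{0\}$ gives a $\varphi$-transversal pair of compact sets of dimension at most one.

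Given $\eta>0$, cover $\Omega_1$ by finitely many nonempty relatively open sets $U_k$ of diameter less than $\eta$, no three of which meet. By Lemma 1.2(iii), there are points $p_k\notin\Omega_2$ with $\operatorname{dist}(p_k,U_k)<\eta$. For each pair of sets $U_k,U_l$ with a common point $x_{kl}$, the same lemma gives a path from $p_k$ to $p_l$ in $B_{2\eta}(x_{kl})\setminus\Omega_2$.

A subordinate partition of unity maps $\Omega_1$ into the nerve of the cover, which is a graph. Composing with these paths gives a continuous $g:\Omega_1\to\mathbb R^d\setminus\Omega_2$ with $\|g(x)-x\|\le3\eta$. By Tietze's theorem, $g$ extends to $\mathbb R^d$ with the same bound.

It remains to treat $d=2$ and $\kappa(\varphi)=\infty$. Take the sets of Section 4.2 with $n=2$ and $k_1=k_2=1$. By (4.4), $\Omega_i\subset Z_i\times\mathbb R$, where $Z_i$ is closed and nowhere dense.

Inside each $]l\eta,(l+1)\eta[$, $l\in\mathbb Z$, choose an open interval missing $Z_1$. The components of the complement of these intervals have length at most $2\eta$. Let $h$ be constant on each component, with a value outside $Z_2$ and within $\eta$ of that component. Let $h$ be affine in between. Then $g(y,t):=(h(y),t)$ is continuous, is within $3\eta$ of the identity, and satisfies $g(\Omega_1)\cap\Omega_2=\emptyset$. ∎

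## References

1. Bárány, I.: A generalization of Carathéodory's theorem. Discrete Math. **40**, 141–152 (1982)
2. Cuong, N.D., Kruger, A.Y.: Transversality properties: primal sufficient conditions. Set-Valued Var. Anal. **29**, 221–256 (2021)
3. Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Transversality and alternating projections for nonconvex sets. Found. Comput. Math. **15**, 1637–1651 (2015)
4. Falconer, K.: Fractal Geometry: Mathematical Foundations and Applications, 2nd edn. Wiley, Chichester (2003)
5. Hurewicz, W., Wallman, H.: Dimension Theory. Princeton University Press, Princeton (1941)
6. Ioffe, A.D.: Variational Analysis of Regular Mappings. Theory and Applications. Springer, Cham (2017)
7. Kolmogoroff, A.: Über offene Abbildungen. Ann. of Math. **38**, 36–38 (1937)
8. Kruger, A.Y.: About regularity of collections of sets. Set-Valued Anal. **14**, 187–206 (2006)
9. Kruger, A.Y., Thao, N.H.: About $[q]$-regularity properties of collections of sets. J. Math. Anal. Appl. **416**, 471–496 (2014)
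10. Larman, D.G.: A new theory of dimension. Proc. London Math. Soc. (3) **17**, 178–192 (1967)
11. Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation. I: Basic Theory. Springer, Berlin (2006)
12. Nash, J.: $C^1$ isometric imbeddings. Ann. of Math. **60**, 383–396 (1954)
13. Rockafellar, R.T.: Clarke's tangent cones and the boundaries of closed sets in $\mathbb R^n$. Nonlinear Anal. **3**, 145–154 (1979)
14. Wilson, D.C.: Open mappings of the universal curve onto continuous curves. Trans. Amer. Math. Soc. **168**, 497–515 (1972)
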